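# Which Rates Can the MLE Have in Over-specified Two-Component Location-Scale Gaussian Mixtures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetric two-component Gaussian mixture is fitted to data from a single Gaussian, the location error is known to be of order $n^{-1/4}$ for an isotropic covariance in dimension $d\ge2$, and of order $n^{-1/8}$ in dimension one. We ask which rates are possible when the covariance is constrained to an arbitrary proper linear subspace. The exponent of the maximum likelihood estimator (MLE) is in general random, even in the limit. We prove that the values it can take with positive probability, over all such models, are exactly $1/4$ and the rational numbers in $[1/8,1/6]$. Thus some model has the rate $n^{-1/7}$, and no model has the rate $n^{-1/5}$. For the diagonal model of Ren, Cui, Sanghavi and Ho with $d\geq 3$, the rates are exactly $n^{-1/8}$, $n^{-1/6}$ and $n^{-1/4}$. On samples with rate $n^{-1/6}$ we give the error in closed form, and we show that a warm-started EM algorithm can need order $n^{5/6}$ iterations to approach the MLE.

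## 1 Introduction

A Gaussian mixture with too many components has singular Fisher information, and its parameters are estimated slowly. Strongly identifiable mixtures have the pointwise rate $n^{-1/4}$ [4], and Le et al. [13] recently obtained limit laws for the MLE at that scale. Unknown scale parameters make the problem harder, because a change of covariance can cancel the leading effect of separating two means. Ho and Nguyen [10, 11] and Manole and Ho [14] related the resulting rates to systems of polynomial equations. Chen and Chen [3] and Kasahara and Shimotsu [12] derived the corresponding likelihood ratio asymptotics for unconstrained covariances.

The covariance constraint matters already for the symmetric model $\frac12\mathcal N(-\theta,\Sigma)+\frac12\mathcal N(\theta,\Sigma)$. For isotropic $\Sigma$, Dwivedi et al. [8] showed that EM has statistical radius $n^{-1/8}$ if $d=1$ and $n^{-1/4}$ if $d\ge 2$. Ren et al. [17] reached these radii in logarithmically many steps with their Exponential Location Update (ELU) algorithm. They also considered diagonal $\Sigma$, and found that both regimes are then present in one population loss: it is of order eight along the coordinate axes and of order four in other directions. Their analysis does not say which regime governs the minimizer of the sample loss, or whether these are the only two. This suggests the following question.

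*As the linear constraint on the covariance varies, which convergence rates can the MLE have?*

**Contribution.** We answer this question completely. As a preliminary, we show that $-\log\|\widehat\theta_n\|/\log n$ converges in law to a random variable with finitely many values. We call the set of these values the *spectrum* of the model. Our main result is that the union of all spectra is
$$\big(\mathbb Q\cap[\tfrac18,\tfrac16]\big)\cup\{\tfrac14\}.$$
So infinitely many intermediate rates occur, while the whole interval $(1/6,1/4)$ is forbidden. The exponent is deterministic exactly when the constraint space contains no rank-one matrix. For $d\ge3$, the diagonal model has spectrum $\{1/8,1/6,1/4\}$, which includes both ends of the gap. To our knowledge, the gap, the intermediate exponents and the diagonal spectrum are new.

**Related phenomena and tools.** In singular models, a rescaled estimator can have an atom at zero in its limit law, so that it converges faster on part of the sample space [18, 6]. Radchenko [16] treats the different situation in which components of an estimator have different deterministic rates. Drton [7] describes likelihood ratios in semialgebraic models, including one-factor analysis, through projections onto tangent cones. Our intermediate rates arise when such a projection is not the image of any finite parameter. This is the mechanism of Heywood cases in factor analysis [9], and it also occurs in low-rank tensor approximation [5]. We use Puiseux's theorem with parameters, which is classical (see [15]), and include a proof of the version we need.

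**Organization.** Section 2 gives the setting, the results and a sketch of the main proof. Section 3 concludes. Appendix A proves the general results, Appendix B treats the diagonal model, and Appendix C treats EM.

**Notation.** $\mathbb S^d$ is the space of symmetric $d\times d$ matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $x_-=\max(-x,0)$, and $f\asymp g$ if $f/g$ is eventually bounded between two positive constants. $P_n$ and $P$ denote sample and population averages, and $H_k$ is the monic Hermite polynomial of degree $k$. A quartic form is *positive* if it is positive on the unit sphere. The dimension is fixed as $n\to\infty$.

## 2 Symmetric Two-Component Mixtures with Structured Covariance

### 2.1 Problem Settings

A *covariance structure* is a proper linear subspace $\mathcal V\subset\mathbb S^d$ that contains $I_d$. Isotropic, diagonal, banded and Toeplitz matrices are examples of such linear models [1]. Properness excludes only the unconstrained model, and in particular $d=1$.

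Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(0,I_d)$. Any other true covariance in $\mathcal V$ reduces to this case by whitening both the data and $\mathcal V$. The MLE $(\widehat\theta_n,\widehat\Sigma_n)$ is any measurable minimizer of
$$\mathcal L_n(\theta,\Sigma)=-\frac1n\sum_{i=1}^n\log\Big(\tfrac12\phi(X_i;\theta,\Sigma)+\tfrac12\phi(X_i;-\theta,\Sigma)\Big)$$
over all $\theta\in\mathbb R^d$ and all positive definite $\Sigma\in\mathcal V$. Here $\phi$ is the Gaussian density.

Let $\mathcal M=\mathcal V^\perp$, let $\Pi$ be the orthogonal projection onto $\mathcal M$, and let $S=n^{-1}\sum_iX_iX_i^\top$. Two statistics determine the rate:
$$Z_n=\sqrt n\,\Pi S,\qquad W_n(v)=\frac1{\sqrt n}\sum_{i=1}^n\Big((v^\top X_i)^4-6\|v\|^2(v^\top X_i)^2+3\|v\|^4\Big).$$
The first is the part of the sample covariance that $\mathcal V$ cannot fit. The second measures the excess kurtosis in each direction.

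The pair $\omega_n=(Z_n,W_n)$ lies in $E=\mathcal M\times\{\text{quartic forms on }\mathbb R^d\}$. The coefficients of $W_n$ are nonzero multiples of the normalized sums of the multivariate Hermite polynomials of degree four. By Hermite orthogonality and the central limit theorem, $\omega_n$ converges in law to a nondegenerate centered Gaussian vector $(Z,W)$ in $E$, with $Z$ and $W$ independent.

### 2.2 The spectrum of exponents

We first show that the MLE has an exact exponent, which can be read from $\omega_n$.

**Proposition 1.** *For every covariance structure, the MLE exists with probability tending to one, and*
$$\widehat\Sigma_n+\widehat\theta_n\widehat\theta_n^\top=I_d+O_P(n^{-1/2}).$$
*Moreover, there are an open set $U\subset E$ with null complement, a locally constant function $\gamma:U\to\mathbb Q\cap[1/8,1/4]$ with finitely many values, and a continuous function $\kappa:U\to(0,\infty)$ such that*
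$$n^{\gamma(\omega_n)}\|\widehat\theta_n\|=\kappa(\omega_n)^{1/4}+o_P(1).$$

Here $\omega_n\in U$ with probability tending to one. It follows that $-\log\|\widehat\theta_n\|/\log n$ converges in law to $\Gamma:=\gamma(Z,W)$. The *spectrum* of $\mathcal V$ is the set of values that $\Gamma$ takes with positive probability, which is $\gamma(U)$. Our main theorem identifies the possible values.

**Theorem 1.**

*(a) (Gap) No covariance structure has an exponent in $(1/6,1/4)$ in its spectrum.*

*(b) (Realization) Every number in $(\mathbb Q\cap[1/8,1/6])\cup\{1/4\}$ belongs to some spectrum. In particular, for integers $1\le a\le b$, there is a structure in dimension $b+6$ whose spectrum contains*
$$\frac{a+b}{4(a+2b)}.$$

*(c) (Randomness) Every spectrum contains $1/4$. If $\mathcal V$ contains no rank-one matrix, its spectrum is $\{1/4\}$. Otherwise its spectrum also contains $1/8$. In all cases,*
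$$\mathbb P(1/8<\Gamma<1/4)\le\mathbb P(\Gamma=1/8).$$

Both results are proved in Appendix A.

**On the exponents.** The structures in (b) only set some off-diagonal covariances to zero and others equal in pairs. For example, $n^{-3/20}$ occurs in dimension 8 and $n^{-1/7}$ in dimension 9. When $\gamma<1/4$, Proposition 1 shows that the covariance error has exact order $n^{-2\gamma}$.

**Comparing to deterministic bounds.** By (c), the best bound of the form $\|\widehat\theta_n\|=O_P(n^{-r})$ always has $r=1/4$ or $r=1/8$. Such bounds therefore cannot detect the intermediate exponents. The rate $n^{-1/6}$ is known for mixtures with unequal weights (see [8, Section 4]), where it comes from the third moment. Here all odd moments of the model vanish, and the rate has a different origin.

We next describe the diagonal model of [17, Appendix B.1].

**Theorem 2.** *Let $\mathcal V$ be the space of diagonal matrices.*

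*(a) If $d=2$, then $\mathbb P(\Gamma=1/8)=3/4$ and $\mathbb P(\Gamma=1/4)=1/4$.*

*(b) If $d\ge3$, the spectrum is $\{1/8,1/6,1/4\}$. On the event $\gamma(\omega_n)=1/6$, let $j$ maximize $\sum_{k\ne j}S_{jk}^2$. Then*
$$\|\widehat\theta_n\|^6=(1+o_P(1))\,\frac{-6\sum_{k<l,\ k,l\ne j}S_{jk}S_{kl}S_{lj}}{n^{-1}\sum_{i=1}^n(X_{ij}^4-6X_{ij}^2+3)}.$$

*(c) If $d=3$, then $\mathbb P(\Gamma=1/4)=27/128$, $\mathbb P(\Gamma=1/6)\ge1/16$ and $\mathbb P(\Gamma=1/8)\geq 69/128$.*

**Comparing to the ELU algorithm.** In the diagonal model, the likelihood equations give $\widehat\Sigma_{jj}=S_{jj}-\widehat\theta_j^2$. Hence $\widehat\theta_n$ is a global minimizer of the objective $\bar f_n$ on which ELU runs. Ren et al. observed the radius $n^{-1/4}$ for cross-validated ELU iterates when $d=4$, and conjectured that the iterates avoid the axis regime.

Theorem 2 shows that the minimizer itself is not $O_P(n^{-1/4})$ for any $d\ge2$. When $\gamma<1/4$ it lies close to an axis, since by Proposition 1 all its coordinates except the largest are $O_P(n^{\gamma-1/2})$. We do not settle the conjecture about the iterates, but it cannot be proved by showing that they approximate the MLE.

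**Consequences for the EM algorithm.** The exponent also limits how fast EM moves near the maximum of the likelihood.

**Corollary 1.** *Fix a covariance structure, an exponent $\gamma_0\le1/6$ in its spectrum, and $\lambda>0$. On the event $\gamma(\omega_n)=\gamma_0$, there are initial values with*
$$\|\theta^0\|=(\lambda+o_P(1))\|\widehat\theta_n\|,\qquad \mathcal L_n(\theta^0,\Sigma^0)-\min\mathcal L_n=O_P(n^{-1/2-4\gamma_0}).$$
*From any initial values that satisfy the second bound, the EM iterates obey*
$$\max_{t\le T_n}\|\theta^t-\theta^0\|=o_P(\|\widehat\theta_n\|)\quad\text{whenever } T_n=o(n^{1/2+2\gamma_0}).$$

For $\gamma_0=1/8$, this is the time scale $n^{3/4}$ of [8]. For $\gamma_0=1/6$ it is $n^{5/6}$, which exceeds both isotropic time scales, $n^{1/2}$ and $n^{3/4}$. The corollary concerns warm starts and gives only a lower bound.

### 2.3 Proof sketch of Theorem 1

Put $\varepsilon=n^{-1/2}$ and $\theta=\sqrt\varepsilon\,v$. The covariance parameter absorbs the part of $\theta\theta^\top$ that lies in $\mathcal V$. The rest is described by
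$$Q(v)=\Pi(vv^\top),\qquad F_z(v)=3\|z-Q(v)\|^2,\qquad m(z)=\inf_vF_z(v).$$
For $\omega=(z,w)\in E$ and any $\varepsilon>0$, define
$$J(v;\omega,\varepsilon)=F_z(v)-m(z)+\varepsilon w(v)+\varepsilon^2\|v\|^8,\qquad \Phi(\omega,\varepsilon)=\min_vJ(v;\omega,\varepsilon).$$
Let $v_\varepsilon$ be any minimizer. Appendix A.4 shows that, up to an additive constant, $J(\cdot;\omega_n,\varepsilon)$ approximates the profile of $12n\mathcal L_n$ well enough to determine $\|\widehat\theta_n\|$. We write $\partial_{\mathbf e}$ for the derivative in the direction $\mathbf e=(0,\|\cdot\|^4)\in E$.

**Lemma 1.** *There is an open set $U\subset E$ with null complement, on which $z\neq0$ and $m$ is $C^1$, with the following property. There are a locally constant $\beta:U\to\mathbb Q\cap[0,1]$ with finitely many values and a nowhere vanishing analytic function $c$ on $U$ such that, locally uniformly as $\varepsilon\downarrow0$,*
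$$\varepsilon^{-\beta}\Phi\to c,\qquad\varepsilon^{-\beta}\nabla_\omega\Phi\to\nabla c,\qquad\varepsilon^{1-\beta}\partial_\varepsilon\Phi\to\beta c,\tag{1}$$
$$\varepsilon^{1-\beta}\|v_\varepsilon\|^4\to\kappa:=\partial_{\mathbf e}c>0.\tag{2}$$
*Moreover, $\beta=0$ if and only if $\lim_{\varepsilon\downarrow0}\Phi<0$.*

The exponent in Proposition 1 is $\gamma=(1+\beta)/8$. So $\beta=0,\frac13,1$ correspond to $\gamma=\frac18,\frac16,\frac14$.

**Establishing the gap.** The image of $Q$ need not be closed, so $F_z$ may approach its infimum only as $\|v\|\to\infty$. We measure the speed of this approach by
$$\psi_z(R)=\min_{\|v\|\le R}F_z(v)-m(z).$$
In that case the fit of the covariance pushes $v$ outward, and a positive excess kurtosis pushes it back. The balance sets the exponent.

**Lemma 2.** *Let $(z,w)\in U$.*

*(a) If $\beta=1$, then $F_z$ attains its infimum.*

*(b) If $0<\beta<1$, then $F_z$ does not attain its infimum, and $\beta\le1/3$.*

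*(c) If $w$ is positive, then $\beta>0$. If in addition $\psi_z(R)\asymp R^{-\alpha}$ with $\alpha>0$, then $\beta=\alpha/(\alpha+4)$.*

Part (b) is the gap, and it uses the fact that $Q$ is quadratic. Let $r^*$ be the limit of the residual matrix $z-Q(v_\varepsilon)$, and put $s=\varepsilon^\beta$ and $R=\|v_\varepsilon\|$. We show that $|v_\varepsilon^\top r^*v_\varepsilon|\asymp s$ and $\|r^*v_\varepsilon\|=O(sR)$. For a fixed symmetric matrix, the first quantity is at most a constant times the square of the second. Hence $s$ is at least of order $R^{-2}$, which forces $\beta\leq 1/3$.

**Realizing the remaining exponents.** By Lemma 2(c), it is enough to prescribe the decay of $\psi_z$ on an open set.

**Lemma 3.** *For integers $1\le a\le b$, there are a covariance structure in dimension $b+6$ and a nonempty open set of $z\in\mathcal M$ on which $\psi_z(R)\asymp R^{-2a/b}$.*

## 3 Conclusion

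We determined all convergence exponents of the MLE in over-specified symmetric two-component Gaussian mixtures with linearly constrained covariance. They are $1/4$ and the rationals in $[1/8,1/6]$, and the diagonal model attains $1/8$, $1/6$ and $1/4$. The results are asymptotic, hold in fixed dimension and concern the global maximizer. It remains open which exponents occur with more components, and which of them EM and ELU select from a fixed initialization.

## Appendix A. Proofs of Proposition 1 and Theorem 1

We use the following standard facts [2, Chapter 2]. Infima of semialgebraic families are semialgebraic. A semialgebraic function satisfies a nonzero polynomial equation and is $C^1$ outside a closed null set. A semialgebraic set has finitely many connected components. If it is nonempty, it has the same dimension as its closure, and its frontier (its closure minus itself) has smaller dimension.

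### A.1 Proof of Lemma 1

**The nearest point.** Let $K$ be the closure of the cone $Q(\mathbb R^d)$, so that $m(z)=3\operatorname{dist}(z,K)^2$. We restrict to the open set of full measure on which $z\ne0$ and $m$ is $C^1$.

If $q\in K$ is nearest to $z$, then $z'\mapsto3\|z'-q\|^2-m(z')$ is minimized at $z$. Hence $\nabla m(z)=6(z-q)$, and the nearest point is unique. Call it $q^*$, and put $r^*=z-q^*$. Since $K$ is a cone, $\langle r^*,q^*\rangle=0$.

Because $I_d\in\mathcal V$, the nonzero matrix $z$ is traceless. So $\langle z,Q(v)\rangle=v^\top zv>0$ for some $v$, which implies $m(z)<F_z(0)$. Testing $J$ at fixed near-minimizers of $F_z$ gives $\limsup_{\varepsilon\downarrow0}\Phi\le0$. These two facts show that $v_\varepsilon$ stays away from zero as $\varepsilon\downarrow0$.

We also have, for a constant $C$ depending on $w$,
$$\Phi\ge-C\varepsilon\|v_\varepsilon\|^4+(\varepsilon\|v_\varepsilon\|^4)^2.\tag{3}$$
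Therefore $\Phi$ and $\varepsilon\|v_\varepsilon\|^4$ are bounded as $\varepsilon\downarrow 0$.

**Envelope identities.** With $v_\varepsilon$ held fixed, $J(v_\varepsilon;\cdot,\cdot)-\Phi$ is nonnegative and vanishes at $(\omega,\varepsilon)$. Wherever $\Phi$ is differentiable, this gives
$$\partial_{\mathbf e}\Phi=\varepsilon\|v_\varepsilon\|^4,\qquad\varepsilon\partial_\varepsilon\Phi=\varepsilon w(v_\varepsilon)+2\varepsilon^2\|v_\varepsilon\|^8,\qquad\nabla_z\Phi=6\big(q^*-Q(v_\varepsilon)\big).\tag{4}$$

**Puiseux expansion.** The function $\Phi$ is continuous and semialgebraic on $E\times(0,\infty)$. So $A(\omega,\varepsilon,\Phi)=0$ for a square-free polynomial $A$ of some degree $k\ge1$ in its last variable. The product of its leading coefficient and its discriminant in that variable is a nonzero polynomial. Write this product as $\varepsilon^jD(\omega,\varepsilon)$, with $D(\cdot,0)\not\equiv0$.

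Suppose that $D(\omega_0,0)\ne0$. The $k$ roots of $A$ form an unramified covering of the product of a small complex polydisc around $\omega_0$ and a small punctured disc in $\varepsilon$. After the substitution $\varepsilon=t^N$ with $N=k!$, each root is single-valued and holomorphic. Cauchy's bound on the roots of a polynomial shows that it is $O(|t|^{-jN})$. It therefore has at most a pole along $t=0$.

By continuity, $\Phi(\omega,t^N)$ agrees with one of these roots for real $\omega$ near $\omega_0$ and small $t>0$. Thus
$$\Phi(\omega,t^N)=\sum_{i\ge-jN}c_i(\omega)t^i,$$
and the right side times $t^{jN}$ is jointly analytic near $(\omega_0,0)$.

The coefficients $c_i$ are unique, so they are analytic on each of the finitely many components of $\{D(\cdot,0)\ne0\}$. They cannot all vanish on a component, since the first identity in (4) would then give $v_\varepsilon=0$. On each component, let $c=c_i$ be the first coefficient that is not identically zero, and put $\beta=i/N$. We obtain $U$ by removing the zeros of $c$ and the values of $z$ excluded above. Differentiating the expansion gives (1).

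**Positivity and range.** Since $\Phi$ is bounded, $\beta\ge0$. If $\beta=0$, then $\lim\Phi=c<0$, and otherwise $\lim\Phi=0$. The convergence in (2) follows from (1) and (4).

If $\beta=0$, then (3) and $c<0$ imply $\kappa>0$. If $\beta>0$, the second identity in (4) gives $|\varepsilon\partial_\varepsilon\Phi|\le C\varepsilon\|v_\varepsilon\|^4$, so that $C\kappa\ge|\beta c|>0$. Finally, (2) implies $\beta\le1$ because $v_\varepsilon$ stays away from zero. ∎

### A.2 Proof of Lemma 2

Put $v=v_\varepsilon$, $R=\|v\|$, $s=\varepsilon^\beta$ and $\Delta=q^*-Q(v)$. By (1), (2) and (4),
$$\varepsilon R^4\asymp s,\qquad\|\Delta\|=O(s).\tag{5}$$

**Part (a).** If $\beta=1$, then $v$ is bounded and $Q(v)\to q^*$. Any limit point of $v$ minimizes $F_z$.

**Part (b).** Here $s\to0$ and $R\to\infty$. The second identity in (4) and the limits (1) give
$$F_z(v)-m(z)=\Phi-\varepsilon\partial_\varepsilon\Phi+\varepsilon^2R^8=\big((1-\beta)c+o(1)\big)s.\tag{6}$$
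The left side is nonnegative, so $c>0$. If $F_z$ had a minimizer, testing $J$ there would give $\Phi\le C\varepsilon$, which contradicts $\Phi\sim c\varepsilon^\beta$.

Since $z-Q(v)=r^*+\Delta$, $\langle r^*,q^*\rangle=0$ and $r^*\in\mathcal M$, we also have
$$F_z(v)-m(z)=6\langle r^*,\Delta\rangle+3\|\Delta\|^2=-6v^\top r^*v+O(s^2).$$
Comparing with (6), we obtain
$$|v^\top r^*v|\asymp s.\tag{7}$$
In particular, $r^*\neq0$.

Next, the equation $\nabla_vJ=0$ reads
$$12(r^*+\Delta)v=\varepsilon\nabla w(v)+8\varepsilon^2R^6v.$$
By (5), its right side is $O(s/R)$ and $\|\Delta v\|=O(sR)$. Therefore
$$\|r^*v\|=O(sR).\tag{8}$$

Let $\mu$ be the smallest modulus of a nonzero eigenvalue of $r^*$. It does not depend on $\varepsilon$. Diagonalizing $r^*$ shows that $|v^\top r^*v|\le\|r^*v\|^2/\mu$. So (7) and (8) imply that $sR^2$ is bounded away from zero. By (5), $sR^2\asymp\varepsilon^{(3\beta-1)/2}$. Hence $\beta\le1/3$.

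**Part (c).** If $w$ is positive, then $\Phi\ge0$, so $\beta>0$ by Lemma 1.

Now let $R_0=\varepsilon^{-1/(\alpha+4)}$, so that $R_0^{-\alpha}=\varepsilon R_0^4=\varepsilon^{\alpha/(\alpha+4)}$. Testing $J$ at a minimizer of $F_z$ in the ball of radius $R_0$ gives $\Phi=O(R_0^{-\alpha})$. Conversely, $J\ge\psi_z(R_0)$ inside this ball, and $J\ge\varepsilon R_0^4\min_{\|u\|=1}w(u)$ outside it. Thus $\Phi\asymp\varepsilon^{\alpha/(\alpha+4)}$. ∎

### A.3 Proof of Lemma 3

We use the usual device of encoding powers by a chain of quadratic relations. Write $v=(h,h',h'',x,u_1,\dots,u_b,y,y')$, and put $u_0=h$. Consider the quadratic forms
$$q_0=yy',\quad q_1=hh',\quad q_2=hh'',\quad q_3=h'h'',\quad q_4=u_ay,\quad q_5=u_ay',$$
$$q_{5+j}=hu_j-xu_{j-1}\qquad(1\le j\le b).$$
Their symmetric matrices $A_k$ have zero diagonals and pairwise disjoint supports. Let $\mathcal M$ be their span. Then $\mathcal V=\mathcal M^\perp$ is a covariance structure. In the coordinates $\zeta_k=\langle z,A_k\rangle$ on $\mathcal M$,
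$$F_z(v)=6\sum_{k\le5}(\zeta_k-q_k(v))^2+3\sum_{k>5}(\zeta_k-q_k(v))^2.$$
Let $\delta=1/10$, and fix $z$ in the open set given by
$$-\delta<\zeta_0<0,\qquad|\zeta_k-1|<\delta\quad(1\le k\le5),\qquad|\zeta_k|<\delta\quad(k>5).$$

**Upper bound.** For large $x$, we solve $q_k(v)=\zeta_k$ for all $k\ge1$. The first three equations have a solution with $h=\sqrt{\zeta_1\zeta_2/\zeta_3}$. The chain equations make $u_j$ a polynomial in $x$ of degree exactly $j$. Finally, $y=\zeta_4/u_a$ and $y'=\zeta_5/u_a$. Then $\|v\|\asymp x^b$ and $F_z(v)=6\zeta_0^2+O(x^{-2a})$. Hence
$$\min_{\|v\|\le R}F_z(v)\le6\zeta_0^2+O(R^{-2a/b}).$$

**Lower bound.** Let $\|v\|\le R$ with $R\ge1$. If $F_z(v)>12\delta^2$, then $F_z(v)\ge6\zeta_0^2+6\delta^2$.

Otherwise $|q_k(v)-\zeta_k|\le2\delta$ for all $k$. So $q_1,\dots,q_5\in[0.7,1.3]$ and $|q_{5+j}|\le0.3$. In particular, $h^2=q_1q_2/q_3$ lies between two positive constants. Induction on the recursion $u_j=(xu_{j-1}+q_{5+j})/h$ gives a constant $C$ such that
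$$|u_a|\le C(1+|x|)^a,\qquad\text{and}\qquad|u_b|\ge|x|^b/C\ \text{ if }|x|\ge C.$$
Since $|u_b|\le R$, it follows that $|u_a|\le C'R^{a/b}$. Therefore $q_0=q_4q_5/u_a^2\ge R^{-2a/b}/C''$. As $\zeta_0<0$,
$$F_z(v)\ge6(|\zeta_0|+q_0)^2\ge6\zeta_0^2+12|\zeta_0|R^{-2a/b}/C''.$$

The two bounds show that $m(z)=6\zeta_0^2$ and $\psi_z(R)\asymp R^{-2a/b}$. ∎

### A.4 Proof of Proposition 1

**Existence and consistency.** Let $(\lambda_j,u_j)$ be the eigenpairs of $\Sigma$. Bounding the mixture density by its larger component gives
$$2\mathcal L_n(\theta,\Sigma)\ge\sum_j\Big(\log\lambda_j+\lambda_j^{-1}P_n\big(|u_j^\top X|-|u_j^\top\theta|\big)^2\Big).$$
Uniformly over unit vectors $u$, we have $P_n(u^\top X)^2\to1$ and $P_n|u^\top X|\to\sqrt{2/\pi}$. So, with probability tending to one,
$$P_n(|u^\top X|-t)^2\ge(1+t^2)/10\quad\text{for all unit } u \text{ and all } t\ge0.$$
Consequently, with probability tending to one, the set $\{\mathcal L_n\le\mathcal L_n(0,I_d)+1\}$ lies in a fixed compact set of parameters with $\Sigma\succ0$. The MLE then exists.

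On this compact set, $\mathcal L_n$ converges uniformly to its expectation. The expectation has the unique minimizer $(0,I_d)$, because the characteristic function $\cos(\theta^\top t)e^{-t^\top\Sigma t/2}$ is that of $\mathcal N(0,I_d)$ only there. Thus the MLE is consistent.

**Separating the Gaussian part.** Let $\Omega=\Sigma+\theta\theta^\top$, and let $\mathcal G_n(\Omega)=-P_n\log\phi(X;0,\Omega)$. For $\theta\ne0$, put
$$\rho=\theta^\top\Omega^{-1}\theta\in(0,1),\qquad \xi=\Omega^{-1}\theta/\sqrt\rho.$$
After whitening by $\Omega^{-1/2}$, the mixture is the product of $\frac12\mathcal N(-\sqrt\rho,1-\rho)+\frac12\mathcal N(\sqrt\rho,1-\rho)$ and $d-1$ standard normal laws. This gives the exact identity
$$\mathcal L_n(\theta,\Sigma)=\mathcal G_n(\Omega)-P_n\,g(\rho,\xi^\top X),$$
$$g(\rho,y)=-\frac12\log(1-\rho)-\frac{\rho(1+y^2)}{2(1-\rho)}+\log\cosh\frac{\sqrt\rho\,y}{1-\rho}.$$

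By the product formula for $\cosh$, every derivative of positive order of $t\mapsto\log\cosh\sqrt t$ is bounded on $[0,\infty)$. Taylor's theorem in $\rho\in[0,1/2]$ therefore yields
$$g(\rho,y)=-\frac{\rho^2}{12}H_4(y)+\frac{\rho^3}{45}H_6(y)+\rho^4g_4(\rho,y),$$
where $g_4$ is continuous and $|g_4|$ is bounded by a polynomial in $y$. Explicitly,
$$g_4(0,y)=-\tfrac38+\tfrac32y^2-\tfrac56y^4+\tfrac2{15}y^6-\tfrac{17}{2520}y^8,$$
which has standard normal expectation $-1/12$. The law of large numbers holds for $g_4(\rho,\xi^\top X)$ uniformly over $\rho\le1/2$ and $\|\xi\|\le2$.

**Passing to sample paths.** Collect in one vector the MLE, the errors in the uniform laws of large numbers above, and the values of $\sqrt n(P_n-P)$ on all monomials of degree at most six. This vector converges in law. By Skorokhod's representation theorem we may assume that it converges almost surely, with the $n$th sample drawn from its conditional law given the vector.

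We fix a sample path on which this convergence holds and $\omega_n\to\omega=(z,w)\in U$. All remaining limits are deterministic. Put $\varepsilon=n^{-1/2}$ and $\beta=\beta(\omega)$.

**Expanding the likelihood.** Take any sequence $(\theta,\Sigma)\to(0,I_d)$. Then $\rho\sim\|\theta\|^2$ and $\xi-\theta/\|\theta\|=O(\|\Omega-I_d\|)$. We have
$$PH_4(\xi^\top X)=3(\|\xi\|^2-1)^2,\qquad PH_6(\xi^\top X)=15(\|\xi\|^2-1)^3.$$
For $k=4,6$, the quantity $\sqrt n(P_n-P)H_k(\xi^\top X)$ is a polynomial in $\xi$ with bounded coefficients. For $k=4$ it agrees with $W_n$ on the unit sphere. Hence
$$\begin{aligned}12n\big(\mathcal L_n(\theta,\Sigma)-\mathcal G_n(\Omega)\big)={}&\sqrt nW_n(\theta)+n\|\theta\|^8+o\big(\sqrt n\|\theta\|^4+n\|\theta\|^8\big)\\&+O\big(n\|\theta\|^4\|\Omega-I_d\|^2\big).\end{aligned}\tag{9}$$
This also holds, trivially, when $\theta=0$.

Write $\Omega=I_d+\varepsilon Y$ and $S=I_d+\varepsilon Y_n$, so that $Y_n$ converges. The difference $\mathcal G_n(\Omega)-\mathcal G_n(S)$ is the Kullback–Leibler divergence of $\mathcal N(0,S)$ from $\mathcal N(0,\Omega)$. Therefore
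$$12n\big(\mathcal G_n(\Omega)-\mathcal G_n(S)\big)=(3+o(1))\|Y-Y_n\|^2.$$
For bounded $Y$, Taylor expansion refines the right side to $3\|Y-Y_n\|^2+\varepsilon T(Y,Y_n)+O(\varepsilon^2)$, where $T$ is a fixed cubic polynomial.

Apply these expansions to the inequality $\mathcal L_n(\widehat\theta_n,\widehat\Sigma_n)\le\mathcal G_n(I_d)$. With $x_n=\sqrt n\|\widehat\theta_n\|^4$, we get
$$(3+o(1))\|\widehat Y-Y_n\|^2+(1+o(1))x_n^2\le O(1+x_n)+o(\|\widehat Y\|^2).$$
So $\widehat Y$ and $x_n$ are bounded. This proves the first display of the proposition.

Now write $\theta=\sqrt\varepsilon\,v$. The constraint $\Sigma\in\mathcal V$ says that $\Pi Y=Q(v)$. Equivalently, $Y=Y_n-Z_n+Q(v)+B$ for some $B\in\mathcal V$. Whenever $B$, $Q(v)$ and $\varepsilon\|v\|^4$ are bounded, the parameter is admissible for large $n$, and (9) gives
$$\begin{aligned}12n\big(\mathcal L_n(\theta,\Sigma)-\mathcal G_n(S)\big)-m(Z_n)={}&3\|B\|^2+J(v;\omega_n,\varepsilon)+\varepsilon T(Y,Y_n)\\&+o\big(\varepsilon(1+\|v\|^4)\big).\end{aligned}\tag{10}$$

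**Locating the MLE.** Let $v'$ minimize $J(\cdot;\omega_n,\varepsilon)$. By (1), (2) and (4), $Q(v')$ is bounded and $\varepsilon\|v'\|^4=O(\varepsilon^\beta)$. Let $Y'$ correspond to $(v,B)=(v',0)$, and put
$$k_n=\varepsilon^{1-\beta}\|\widehat v\|^4,\qquad\eta_n=\varepsilon^{1-\beta}\,|T(Y',Y_n)-T(\widehat Y,Y_n)|.$$
The sequence $\eta_n$ is bounded. Comparing the MLE with $(v',0)$ in (10) gives
$$3\|\widehat B\|^2+J(\widehat v;\omega_n,\varepsilon)-\Phi(\omega_n,\varepsilon)\le\varepsilon^\beta\big(\eta_n+o(1+k_n)\big).\tag{11}$$
For a fixed small $t$ of either sign, we have $\Phi(\omega_n+t\mathbf e,\varepsilon)\le J(\widehat v;\omega_n,\varepsilon)+t\varepsilon\|\widehat v\|^4$. Combining this with (11) and (1), we find
$$c(\omega+t\mathbf e)-c(\omega)\le(t+o(1))k_n+\eta_n+o(1).\tag{12}$$
Taking $t<0$ shows that $k_n$ is bounded.

We claim that $\eta_n\to0$. This is immediate if $\beta<1$. If $\beta=1$, then $\widehat v$ and $v'$ are bounded and $\Phi(\omega_n,\varepsilon)\to0$. By (11), $\widehat B\to0$, and both $\widehat v$ and $v'$ are minimizing sequences for $F_z$. The nearest point $q^*$ is unique, so $Q(\widehat v)$ and $Q(v')$ both tend to $q^*$. Thus $\widehat Y-Y'\to0$, which proves the claim.

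In (12), let $n\to\infty$ and then let $t\to0$ from each side. This gives $k_n\to\partial_{\mathbf e}c(\omega)=\kappa(\omega)$. Since $\|\widehat\theta_n\|^4=k_n\,n^{-(1+\beta)/2}$, the proposition follows with $\gamma=(1+\beta)/8$. ∎

### A.5 Proof of Theorem 1

We use repeatedly that every nonempty open subset of $E$ meets $U$, and that the positive quartic forms form a nonempty open set.

**Part (a)** is Lemma 2(b).

**Part (c).** The closure of $K\setminus Q(\mathbb R^d)$ has smaller dimension than $Q(\mathbb R^d)$, so it misses some point $q\in Q(\mathbb R^d)$. For $z$ near $q$, the nearest points of $K$ are near $q$ and hence lie in $Q(\mathbb R^d)$. Thus $F_z$ attains its infimum. For such $z$ and positive $w$, parts (b) and (c) of Lemma 2 give $\beta=1$. So $1/4$ is in the spectrum.

If $\mathcal V$ contains no rank-one matrix, then $\|Q(v)\|\ge\|v\|^2/C$ for some $C$. Since $Q(v_\varepsilon)$ is bounded by (5), so is $v_\varepsilon$. Hence $\beta=1$ on all of $U$.

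Suppose instead that $uu^\top\in\mathcal V$ for a unit vector $u$, so that $Q(u)=0$. If $w(u)<0$, minimizing $J$ along $\mathbb Ru$ gives $\Phi\le3\|z\|^2-w(u)^2/4$. This bound is negative on a nonempty open set, and there $\beta=0$.

For the last claim, fix any $z$ for which $F_z$ has no minimizer. Choose a minimizing sequence $v_k$ with $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to u$. If $w(u)<0$, put $\varepsilon_k=|w(u)|/(2\|v_k\|^4)$. Then $J(v_k;\omega,\varepsilon_k)\to-w(u)^2/4$, so $\beta=0$. Because $W$ is independent of $Z$ and $\mathbb P(W(u)<0)=1/2$, we obtain
$$\mathbb P(\Gamma=1/8\mid Z)\ge1/2\quad\text{a.s. on the event that }F_Z\text{ has no minimizer}.\tag{13}$$
By Lemma 2(b), intermediate exponents occur only on this event. The inequality in (c) follows.

**Part (b).** Lemma 3 and Lemma 2(c) give $\beta=a/(a+2b)$ on a nonempty open subset of $U$. There $\gamma=(a+b)/(4(a+2b))$. As $a/b$ ranges over $\mathbb Q\cap(0,1]$, this number ranges over $\mathbb Q\cap(1/8,1/6]$. The values $1/8$ and $1/4$ come from part (c). ∎

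## Appendix B. Proof for the Diagonal Model

We prove Theorem 2. In the diagonal model, $F_z(v)=6\sum_{k<l}(z_{kl}-v_kv_l)^2$. Let $e_j$ be the $j$th basis vector, and put
$$w_j=w(e_j),\qquad m_j=6\sum_{k<l,\ k,l\ne j}z_{kl}^2,\qquad\tau_j=\sum_{k<l,\ k,l\ne j}z_{jk}z_{kl}z_{lj}.$$
The limiting variables $Z_{kl}\sim\mathcal N(0,1)$, $k<l$, and $W(e_j)\sim\mathcal N(0,24)$ are all independent.

**Expansion near an axis.** Suppose that $\|v\|\to\infty$ while $Q(v)$ stays bounded. Along a subsequence and up to sign, there is a fixed $j$ such that $v_j=R\to\infty$ and $v_k=p_k/R$ for $k\ne j$, with $p_k$ bounded. For such vectors,
$$F_z(v)=m_j+6\sum_{k\ne j}(p_k-z_{jk})^2-\frac{12}{R^2}\sum_{k<l,\ k,l\ne j}z_{kl}p_kp_l+O(R^{-4}).\tag{14}$$
Let $v^{j,R}$ be the vector with $p_k=z_{jk}$. Letting $R\to\infty$ shows that $m(z)\le m_j$.

**The exponent $1/8$.** We claim that, on $U$,
$$\beta=0\iff(w_j)_-^2>4\big(m_j-m(z)\big)\ \text{ for some }j.\tag{15}$$
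If the inequality holds, test $J$ at $v^{j,R}$ with $\varepsilon R^4=|w_j|/2$. This gives $\lim\Phi<0$, so $\beta=0$. Conversely, if $\beta=0$, then (14) applies to $v_\varepsilon$ along a subsequence, with $\varepsilon R^4\to\kappa$. Hence
$$0>\lim\Phi\ge m_j-m(z)+w_j\kappa+\kappa^2\ge m_j-m(z)-(w_j)_-^2/4.$$

**Part (a).** When $d=2$, we have $m(z)=m_1=m_2=0$, and the infimum is attained. So $\beta\in\{0,1\}$ by Lemma 2(b). By (15), $\beta=0$ exactly when $w_1<0$ or $w_2<0$. This event has probability $3/4$.

**Part (b).** Let $d\ge3$. We restrict to the open subset of $U$, of full measure, on which the $m_j$ are distinct and all $\tau_j$ and $w_j$ are nonzero.

Suppose that $0<\beta<1$. By (5), $\|v_\varepsilon\|\to\infty$, $\varepsilon\|v_\varepsilon\|^4\to0$ and $F_z(v_\varepsilon)\to m(z)$. Then (14) forces $m_j=m(z)$ and $p_k\to z_{jk}$. So the axis $j$ is the unique minimizer of $m_j$, which is the maximizer of $\sum_{k\ne j}z_{jk}^2$.

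We have $\tau_j<0$, since otherwise $F_z(v^{j,R})<m(z)$ for large $R$. We also have $w_j>0$ by (15). Using (14) at $v_\varepsilon$ for a lower bound and at $v^{j,R}$ for an upper bound, we find
$$\Phi\sim\min_{R>0}\big(12|\tau_j|R^{-2}+\varepsilon w_jR^4\big)=3w_j^{1/3}(6|\tau_j|)^{2/3}\varepsilon^{1/3}.$$
Thus $\beta=1/3$. Differentiating the coefficient in the direction $\mathbf e$ gives $\kappa=(6|\tau_j|/w_j)^{2/3}$. The formula for $\|\widehat\theta_n\|^6$ now follows from Proposition 1.

The exponents $1/8$ and $1/4$ occur by Theorem 1(c). To see that $1/6$ occurs, let $\delta=1/(2d)$, and take
$$|z_{1k}-1|<\delta\quad(k>1),\qquad-\delta<z_{kl}<0\quad(1<k<l).$$
Suppose that $F_z(v)\le m_1$. Then $|v_1v_k-z_{1k}|\le d\delta$, so $v_1v_k>0$ for all $k>1$. Hence $v_kv_l>0$ for all $k,l>1$. This gives $F_z(v)>m_1$, a contradiction. So $m(z)=m_1$, and the infimum is not attained. For positive $w$, Lemma 2 gives $0<\beta<1$, and therefore $\beta=1/3$.

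**Part (c).** Let $d=3$ and $\tau=z_{12}z_{13}z_{23}$. If $\tau>0$, the equations $v_kv_l=z_{kl}$ have a solution. So $m(z)=0$ is attained, and $\beta\in\{0,1\}$.

If $\tau<0$, then every $v$ has a pair with $z_{kl}v_kv_l\le0$. It follows that $F_z(v)\ge\min_jm_j$. Equality would require this product $v_kv_l$ to vanish while the other two do not, which is impossible. So the infimum is not attained, and $\beta<1$.

By (15), we conclude that $\beta=1$ exactly when $\tau>0$ and $(w_j)_-^2\le24z_{kl}^2$ whenever $\{j,k,l\}=\{1,2,3\}$. Under the limit law these four conditions are independent, with probabilities $\frac12,\frac34,\frac34,\frac34$. Their product is $27/128$.

If $\tau<0$ and all $w_j>0$, then $\beta=1/3$. This event has probability $1/16$. Finally, applying (13) on $\{\tau<0\}$ gives
$$\mathbb P(\Gamma=1/8)\ge\frac12\cdot\frac{37}{64}+\frac12\cdot\frac12=\frac{69}{128}.\qquad∎$$

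## Appendix C. Proof of Corollary 1

We work on a sample path as in Appendix A.4, with $\beta=8\gamma_0-1<1$. Choose $\nu>0$ with $\nu^{(\beta-1)/4}=\lambda$, and let $v^0$ minimize $J(\cdot;\omega_n,\nu\varepsilon)$. Lemma 1 and (4) show that $Q(v^0)$ is bounded, that $\|v^0\|/\|\widehat v\|\to\lambda$, and that
$$J(v^0;\omega_n,\varepsilon)=\Phi(\omega_n,\nu\varepsilon)+O(\varepsilon\|v^0\|^4)=O(\varepsilon^\beta).$$
Let $(\theta^0,\Sigma^0)$ correspond to $(v,B)=(v^0,0)$. Applying (10) to this point and to the MLE gives
$$\mathcal L_n(\theta^0,\Sigma^0)-\min\mathcal L_n=O(\varepsilon^\beta/n)=O(n^{-1/2-4\gamma_0}).$$
This proves the first claim.

For each fixed $\Sigma$, the EM surrogate at step $t$ is a concave quadratic in $\theta$ with Hessian $-\Sigma^{-1}$. Its maximizer is $\theta^{t+1}=P_n[X\tanh(X^\top(\Sigma^t)^{-1}\theta^t)]$. The covariance update can only increase the surrogate further, so
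$$\mathcal L_n(\theta^t,\Sigma^t)-\mathcal L_n(\theta^{t+1},\Sigma^{t+1})\ge\tfrac12(\theta^{t+1}-\theta^t)^\top(\Sigma^t)^{-1}(\theta^{t+1}-\theta^t).$$
For any initial values as in the corollary, with probability tending to one all iterates stay in the compact set found in Appendix A.4. In particular, the $\Sigma^t$ are uniformly bounded. Summing the last inequality and applying Cauchy–Schwarz gives, for all $t$,
$$\|\theta^t-\theta^0\|^2\le Ct\,\big(\mathcal L_n(\theta^0,\Sigma^0)-\min\mathcal L_n\big).$$
For $t\le T_n$, the right side is $o_P(n^{-2\gamma_0})$. The second claim now follows from Proposition 1. ∎
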